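\documentclass[10pt]{article}
\usepackage[margin=.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\T}{\mathrm{T}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\tgo}{t_{\mathrm{go}_i}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Cooperative Target Capture using Predefined-time Consensus:\\ A Sharp Acceleration Threshold for Speed Ratios up to $1+\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constant-speed interceptors in the plane that must agree on their true time-to-go within a predefined time and then reach a slower target together. The target has constant speed, its position and heading are measured exactly, and its lateral acceleration is unknown except for a bound, $\bar a_\T$. Let $\nu$ be the ratio of an interceptor's speed to that of the target. We construct a distributed law that succeeds from every initial geometry, with no earlier contact, whenever each interceptor's acceleration limit exceeds $\nu\min\{\nu,10^6\}\bar a_\T$. The network may be directed, switching and disconnected at every instant, provided that information can pass from each interceptor to every other by the predefined time. This network condition is necessary. We also show that, for $\nu\le1+\sqrt2$, every causal law that succeeds against all maneuvers needs a limit of at least $\nu^2\bar a_\T$. The threshold is therefore exact in this range. For larger ratios, we determine its order, which is $\nu\bar a_\T$.
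\end{abstract}

\section{Introduction}\label{sec:intro}
Simultaneous capture is commonly approached by letting the interceptors reach consensus in time-to-go \cite{Jeon,SK}. A vehicle of constant speed can adjust its arrival time only by bending its path. When the target maneuvers, the interceptors therefore have two tasks. They must agree on a time early, and they must keep to that time whatever the target does afterwards.

Sinha and Kumar \cite[Theorems 1 and 5]{SK} proposed commands for consensus within a predefined time, $T_s$, followed by simultaneous capture of a maneuvering target. Their graphs are undirected and connected at all times, and their gains depend on the algebraic connectivity. They assume that the look angles stay in $(-\pi/2,\pi/2)$, and they estimate the target's acceleration with an observer that needs a bound on its derivative. Their commands have the range and the line-of-sight rate in the denominator. The proofs treat the consensus error, and do not show that the commands remain bounded up to capture.

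Later guarantees of simultaneous arrival concern fixed destinations. Xiao et al.\ \cite{Xiao} use max-consensus on a virtual time for vehicles of bounded curvature over a connected undirected graph. Ryzhov Rando et al.\ \cite{Rando} select an arrival time by max-consensus and meet it with guiding vector fields, without a limit on the turn rate. For a maneuvering target, the classical guarantee leaves the time of capture free. Cockayne \cite{Cockayne} showed that one pursuer can achieve point capture from all initial states exactly when it is faster than the target and has at least the same lateral acceleration. Recent feedback designs use speed control \cite{WK} or a positive capture radius \cite{Patra}. Reachable-set criteria for interception are discussed in \cite{Morgan}, and conditions for point capture in linearized engagements are given in \cite{HS}. We are not aware of a result that determines the acceleration needed to keep to an agreed time against every maneuver.

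This paper strengthens the main theorem of \cite{SK} and shows how far it can be strengthened. The contributions are as follows, with $\nu$ denoting the speed ratio.
\begin{itemize}
\item We obtain consensus in the true time-to-go by $T_s$, exact simultaneous capture, and no earlier contact, from every initial geometry and against every maneuver within a known bound (Theorem~\ref{thm:main}). No observer is used. It suffices that the ratio of the acceleration limits exceed $\nu\min\{\nu,10^6\}$, whatever the initial state, the network and $T_s$.
\item We prove that no causal law can work with a ratio below $\nu^2$ when $\nu\le1+\sqrt2$ (Theorem~\ref{thm:lower}). In this range, fixing the time of capture thus raises Cockayne's threshold from $1$ to exactly $\nu^2$. For larger $\nu$, our bounds agree up to an absolute constant, which we have not optimized.
\item We need only a time-respecting directed path between each ordered pair of interceptors by $T_s$, and this cannot be weakened. Our time of capture exceeds the best worst-case time by at most a constant that is independent of the initial geometry (Theorem~\ref{thm:net}).
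\end{itemize}
Two ingredients of the design are well known. Max-consensus on the arrival time is used in \cite{Xiao,Rando}, and pursuit along the target's own track goes back to Isaacs \cite{Isaacs}. The new parts are the lower bound, the terminal law for large $\nu$, and the avoidance of early contact without any loss of timing.

Section~\ref{sec:background} formulates the problem. Section~\ref{sec:design} constructs the law, and Section~\ref{sec:limits} proves the necessary conditions. Section~\ref{sec:comparison} compares the resulting requirements, and Section~\ref{sec:conclusions} lists what remains open.

\section{Background and Problem Formulation}\label{sec:background}

\subsection{Kinematics of the Cooperative Engagement}
We use the point-mass model of \cite{SK}, written in the complex plane. The positions, $p_1,\dots,p_n$ of the interceptors and $q$ of the target, obey
\begin{equation}\label{eq:kin}
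\dot p_i=v_ie^{\I\gamma_i},\quad \dot\gamma_i=\omega_i=\frac{a_i}{v_i},\qquad
\dot q=v_\T e^{\I\gamma_\T},\quad \dot\gamma_\T=\omega_\T=\frac{a_\T}{v_\T},
\end{equation}
with constant speeds $v_i>v_\T>0$ and limits $|a_i|\le\bar a_i$. A \emph{maneuver} is any measurable function with $|a_\T|\le\bar a_\T$, where $\bar a_\T>0$. A \emph{pose} is a position together with a heading modulo $2\pi$. We write
\[
r_i=|q-p_i|,\qquad \nu_i=\frac{v_i}{v_\T},\qquad \Omega_i=\frac{\bar a_i}{v_i},\qquad \Omega_\T=\frac{\bar a_\T}{v_\T},\qquad R_\T=\frac{v_\T^2}{\bar a_\T}.
\]
An \emph{initial geometry} is any choice of initial poses with all $r_i(0)>0$.

\subsection{Switching Networks and Admissible Laws}
Fix $T_s>0$. Up to this time, messages are exchanged at instants $0<t_1<\dots<t_N\le T_s$ over directed graphs $\mathcal G_1,\dots,\mathcal G_N$ on $\mathcal V=\{1,\dots,n\}$. A message sent at $t_k$ depends only on what its sender knew before that exchange.
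\begin{definition}
Let $\mathcal S_j^0=\{j\}$, and let $\mathcal S_j^k$ consist of $\mathcal S_j^{k-1}$ and its out-neighbors in $\mathcal G_k$. The network is \emph{temporally connected} if $\mathcal S_j^N=\mathcal V$ for every $j$.
\end{definition}
This is a standard notion \cite{Casteigts}. A strongly connected graph enlarges every nonempty proper subset of $\mathcal V$. Hence any $n-1$ exchanges over the networks of \cite{SK} give temporal connectivity. So does activating one arc at a time, from $1$ to $n$ along a path and then back.

A \emph{law} assigns to each maneuver the motions of the interceptors, subject to their limits, and their time-to-go values, $\tgo(t)$. It is \emph{causal} if maneuvers that agree on $[0,t]$ give motions and values that agree on $[0,t]$. A causal law may be centralized and may use the current value of $a_\T$. It is \emph{distributed} if the $i$th interceptor uses only the time, the constants $v_i,\bar a_i,v_\T,\bar a_\T,T_s$, the messages it has received, and the present and past poses of itself and of the target.

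We often specify a heading, $\gamma_i^\star$, with $\gamma_i^\star(0)=\gamma_i(0)$ and $|\dot\gamma_i^\star|\le\Omega_i$. No differentiation is needed to fly it. Under $a_i=\bar a_i\sign(\gamma_i^\star-\gamma_i)$, the error $|\gamma_i^\star-\gamma_i|$ cannot increase, so the unique Filippov solution is $\gamma_i=\gamma_i^\star$.

\subsection{Useful Results on Paths of Bounded Curvature}
An \emph{$R$-path} is a unit-speed curve whose heading is $(1/R)$-Lipschitz. Both lemmas below are known in sharper forms \cite{CWS,Dubins}. We include their short proofs.
\begin{lemma}\label{lem:length}
If two poses are at distance at most $D$ and $L\ge D+21R$, then an $R$-path of length exactly $L$ joins them.
\end{lemma}
\begin{proof}
The left turning circles of radius $R$ at the two poses have centers at most $D+2R$ apart. Follow the first circle, a common outer tangent, and the second circle. This takes a length of at most $D+(2+4\pi)R$. The remaining length is at least $2\pi R$. Spend it on a closed loop made of two semicircles and two equal segments.
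\end{proof}
\begin{lemma}\label{lem:chord}
The endpoints of an $R$-path of length $g\in(0,2\pi R)$ are at least $2R\sin(g/2R)>0$ apart.
\end{lemma}
\begin{proof}
The component of the chord along the tangent at the midpoint is at least $\int_{-g/2}^{g/2}\cos(s/R)\,ds$.
\end{proof}

We can now state the problem.
\begin{problem}\label{prob}
Find a law such that, for every maneuver, there is a time $T_f>T_s$ for which every interceptor satisfies
\begin{itemize}
\item[(P1)] \emph{predefined-time consensus:} $\tgo(t)=T_f-t$ on $[T_s,T_f]$;
\item[(P2)] \emph{simultaneous capture:} $r_i(T_f)=0$;
\item[(P3)] \emph{no earlier contact:} $r_i(t)>0$ on $[0,T_f)$.
\end{itemize}
\end{problem}
Here $\tgo$ is a state of the controller, and (P1)--(P3) make it the true remaining time. In \cite{SK}, it is a continuous function of the poses. Under acceleration limits, fixed functions of that kind cannot be brought from unequal values to agreement in an arbitrarily short time, because the poses change at a bounded rate.

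\section{Cooperative Salvo over Directed Switching Networks}\label{sec:design}
Define
\[
\Lambda_+(\nu)=\nu\min\{\nu,10^6\},\qquad
\varrho_i=\begin{cases}30R_\T,&\nu_i\le10^6,\\ 160v_i^2/\bar a_i,&\nu_i>10^6.\end{cases}
\]
\begin{theorem}\label{thm:main}
Consider the engagement \eqref{eq:kin}, any $T_s>0$, and a temporally connected network. If
\begin{equation}\label{eq:suff}
\bar a_i>\Lambda_+(\nu_i)\,\bar a_\T,\qquad i=1,\dots,n,
\end{equation}
then there is a distributed law, independent of the network, that achieves (P1)--(P3) from every initial geometry and against every maneuver, with
\begin{equation}\label{eq:Tf}
T_f=\max_i\frac{r_i(0)+v_iT_s+\varrho_i}{v_i-v_\T}.
\end{equation}
\end{theorem}
The proof occupies this section. The $i$th interceptor initializes a variable, $T_i$, to the $i$th fraction in \eqref{eq:Tf}, and sets $\tgo=T_i-t$. At each exchange, it transmits $T_i$ and replaces it by the largest of its own value and the values received. After $t_k$, every member of $\mathcal S_j^k$ holds at least $T_j(0)$, and no value exceeds $T_f$. Thus all interceptors hold $T_f$ at time $T_s$, which is (P1).

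It remains to steer a single interceptor, so we drop the index $i$. Put $u=v-v_\T$, $\kappa=1/\nu$, $\tau=T_f-t$ and $D=T_f-T_s$. The interceptor knows $T_f$ from time $T_s$ onwards, and \eqref{eq:Tf} gives
\begin{equation}\label{eq:budget}
uD\ge r(0)+v_\T T_s+\varrho .
\end{equation}
We shall design a reference motion that reaches a suitable pose at a time $t_g<T_f$, with no regard to contact on the way. The next lemma removes such contact without changing that pose or that time. Its short dodges follow the idea of the local evasion maneuvers of Pontryagin and Mishchenko \cite{PM}.

\begin{lemma}\label{lem:dodge}
Let $\Omega\ge\Omega_\T$, $\Omega>v/R$, $r(0)>0$ and $d_0>0$. Suppose that a reference motion, $y$, is generated from the past poses of the target. Suppose that it has speed $v$, that its heading satisfies $|\dot\gamma_y|\le v/R$, and that it starts at the interceptor's initial pose. Suppose also that, for every maneuver,
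\[
\dot\gamma_y=v/R\ \text{ on }[t_g-R/v,t_g],\qquad |y(t_g)-q(t_g)|\ge d_0,
\]
where $t_g$ is known by the time this final arc starts. Then, with the same information and with $|\omega|\le\Omega$, the interceptor can keep $r>0$ on $[0,t_g]$ and have the pose of $y$ at $t_g$.
\end{lemma}
\begin{proof}
Let $z=p-q$ and $M=v\Omega+v_\T\Omega_\T$, so that $|\dot z|\ge u$ and $|\ddot z|\le M$. Put
\[
\Delta=u/M,\qquad m=\Omega-v/R,\qquad K=1+2\Omega/m,\qquad h_k=2^{-k}h,\qquad \rho_k=uh_k/4\quad(k\ge1),
\]
where $h\in(0,\Delta/K]$ will be chosen small. The interceptor flies $\gamma=\gamma_y+\phi$, with $\phi=0$ except during dodges and one final correction.

The $k$th dodge starts at the first time $s_k$ at which $|z|\le\rho_k$, subject to $s_k\ge s_{k-1}+\Delta$ for $k\ge2$. Let $\alpha=\arg\dot z(s_k)$, write $ze^{-\I\alpha}=z_\parallel+\I z_\perp$, and choose $\varsigma=\pm1$ with $\varsigma z_\perp(s_k)\ge0$. The interceptor turns with $\omega=\varsigma\Omega$ for a time $h_k$, and then returns $\phi$ to zero at the rate $m$. Throughout, $|\omega|\le\Omega$ and $|\phi|\le2\Omega h_k$, and the dodge lasts at most $Kh_k\le\Delta$.

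During the turn,
\begin{equation}\label{eq:perp}
\varsigma\ddot z_\perp\ge\Omega\left[v\cos(\gamma-\alpha)-v_\T|\cos(\gamma_\T-\alpha)|\right].
\end{equation}
At $s_k$, the relation $\dot z_\perp=0$ gives $v^2\cos^2(\gamma-\alpha)-v_\T^2\cos^2(\gamma_\T-\alpha)=v^2-v_\T^2$, and then $\dot z_\parallel>0$ gives $\cos(\gamma-\alpha)>0$. So the bracket in \eqref{eq:perp} is at least $(v^2-v_\T^2)/(v+v_\T)=u$ at $s_k$. It is $M$-Lipschitz and $h_k<\Delta$, so it stays positive. Hence $z_\perp\ne0$ on $(s_k,s_k+h_k]$. For $h_k\le s\le\Delta$, we have
\[
z_\parallel(s_k+s)\ge-\rho_k+us-Ms^2/2\ge-\rho_k+us/2\ge\rho_k>\rho_{k+1}.
\]
Consequently $|z|\ge\rho_{k+1}$ from $s_k+h_k$ up to and including $s_{k+1}$. Also, $|z|\ge\min\{r(0),\rho_1\}$ up to $s_1$. Thus no contact occurs. There are finitely many dodges in any bounded interval, and together they cause an offset
\[
|p-y|\le\sum_k2v\Omega Kh_k^2\le v\Omega Kh^2 .
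\]

Now fix $\delta>0$ with $2\delta\le R/v$ and $4\delta(v+v_\T)\le d_0$. Then $|y-q|\ge d_0/2$ on $[t_g-2\delta,t_g]$. If $v\Omega Kh^2+\rho_1<d_0/2$ and $Kh\le\delta$, no dodge starts in $[t_g-2\delta,t_g-\delta]$, and all earlier dodges are over by $t_g-\delta$. On $J=[t_g-\delta,t_g]$, we stop dodging and take
\[
\phi(t)=b(t)\re\bigl(\bar\zeta e^{\I\gamma_y(t)}\bigr),\qquad b(t)=(t-t_g+\delta)(t_g-t),\qquad \zeta\in\mathbb C .
\]
This vanishes at both ends of $J$, and it changes $p-y$ by $F(\zeta)=v\int_Je^{\I\gamma_y}(e^{\I\phi}-1)\,dt$. For $\zeta\ne0$, the real inner product of $DF(0)\zeta$ with $\I\zeta$ is
\[
v\int_Jb\,\bigl[\re(\bar\zeta e^{\I\gamma_y})\bigr]^2dt>0,
\]
because $\gamma_y$ is not constant on $J$. By the inverse function theorem, the equation $F(\zeta)=(y-p)(t_g-\delta)$ has a solution $\zeta=O(h^2)$. For small $h$, this solution gives $|\dot\phi|\le m$ and $|p-y|<d_0/2$ on $J$. Up to a rotation, $F$ depends only on $v$, $R$ and $\delta$, so $h$ can be fixed at time zero.
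\end{proof}

\subsection{Simultaneous Interception along the Adversary's Track}\label{sec:track}
\begin{proof}[Proof of Theorem~\ref{thm:main} for $\nu\le10^6$]
Take $R=R_\T$. Condition \eqref{eq:suff} reads $\Omega>v/R=\nu\Omega_\T$. The target's track,
\[
\Gamma(\ell)=q(T_s+\ell/v_\T),\qquad 0\le\ell\le\ell_f=v_\T D,
\]
is an $R$-path, and the target is at $\Gamma(\ell_f-v_\T\tau)$. Set
\[
g=\pi\kappa(3-\kappa)R\in(0,2\pi R),\qquad t_g=T_f-g/u,\qquad \ell_g=\ell_f-vg/u .
\]
Then $\ell_g=v_\T[uD-\pi(3-\kappa)R]/u>0$ by \eqref{eq:budget}. The reference moves at speed $v$ through five stages.
\begin{enumerate}
\item It circles with radius $R$ until $T_s$.
\item It follows an $R$-path of length $uD-2\pi R$ to the pose that the target had at $T_s$.
\item It follows $\Gamma$ from $0$ to $\ell_g$.
\item It flies one full left circle of radius $R$.
\item It follows $\Gamma$ from $\ell_g$ to $\ell_f$.
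\end{enumerate}
The endpoints of Stage 2 are at most $r(0)+v_\T T_s+2R$ apart. That stage is therefore possible by Lemma~\ref{lem:length} and \eqref{eq:budget}, since $30-2\pi>23$. Stages 2--5 have total length $uD+\ell_f=vD$. Hence Stage 5 starts at $t_g$ and ends at $T_f$, at the point $\Gamma(\ell_f)=q(T_f)$.

We check that only the past of the track is used. In Stage 3, the reference is at $\Gamma(\ell_f-v\tau+2\pi R)$ and $\tau\ge g/u+2\pi R/v$. Its lag behind the target, measured along the track, is
\[
u\tau-2\pi R\ge g-2\pi\kappa R=\pi\kappa(1-\kappa)R>0 .
\]
In Stage 5, before $T_f$, the lag is $u\tau\in(0,g]$. By Lemma~\ref{lem:chord}, $y\ne q$ on $[t_g,T_f)$, and $|y(t_g)-q(t_g)|\ge d_0=2R\sin(g/2R)$. The interceptor applies Lemma~\ref{lem:dodge} up to $t_g$ and then flies Stage 5. This gives (P2) and (P3).
\end{proof}

\subsection{Simultaneous Interception of a Much Slower Adversary}\label{sec:slow}
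Following the track requires $\nu$ times the target's turn rate. We now show that a fixed multiple suffices, however large $\nu$ is. The interceptor arrives along a curved path, on which timing errors of both signs can be corrected (compare \cite{Rando}). The state is scaled as in prescribed-time control \cite{Song}, with the remaining turn angle in place of the remaining time.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\nu>10^6$]
Let $\varepsilon=10^{-6}$ and $R=2v^2/\bar a$, and choose units in which $v=R=1$. Then
\[
\Omega=2,\qquad \varrho=80,\qquad v_\T=\kappa\le\varepsilon,\qquad \Omega_\T\le2\varepsilon .
\]

\emph{Step 1: approach.} The reference circles with unit radius until $T_s$. At that time $|y-q|\le D_0=r(0)+\kappa T_s+2$. By Lemma~\ref{lem:length}, there is a $2$-path of length $D_0+42$ that starts at $(y-q)(T_s)$ in the direction of $(\dot y-\dot q)(T_s)$ and ends at the origin. Extend it indefinitely around a circle of radius $2$, and let $\alpha(\ell)$ be its heading at arc length $\ell$. With $\ell(T_s)=0$, define
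\[
\gamma_y=\alpha+\arcsin\bigl(\kappa\sin(\gamma_\T-\alpha)\bigr),\qquad
\dot\ell=\cos(\gamma_y-\alpha)-\kappa\cos(\gamma_\T-\alpha).
\]
This $\gamma_y$ is the unique heading for which $\dot y-\dot q$ has direction $\alpha$, so it is continuous at $T_s$. We have $\dot y-\dot q=\dot\ell e^{\I\alpha}$, and hence $y-q$ follows the chosen path with $\dot\ell\in[1-\kappa,1+\kappa]$. Since $x\mapsto\arcsin(\kappa\sin x)$ is $\kappa$-Lipschitz,
\[
|\dot\gamma_y|\le(1+\kappa)^2/2+\kappa\Omega_\T<1 .
\]
By \eqref{eq:budget}, $(D_0+42)/(1-\kappa)\le D-36$. Thus $|y-q|\le4$ at $t_*=T_f-30$.

\emph{Step 2: alignment.} The predicted interception point, $P=q+\kappa\tau e^{\I\gamma_\T}$, satisfies
\begin{equation}\label{eq:P}
\dot P=\I\kappa\tau\omega_\T e^{\I\gamma_\T}.
\end{equation}
At time $t_*$, set
\[
t_g=T_f-7/6,\qquad \gamma_g=\gamma_\T(t_*)-1,\qquad y_g=P(t_*)-(1+\I/2)e^{\I\gamma_g}.
\]
Consider the left arc of unit radius and unit length that ends at the pose $(y_g,\gamma_g)$. Its starting point is within $4+30\kappa+\sqrt5/2+1<6.2$ of $y(t_*)$. Since $t_g-t_*-1>27.2$, Lemma~\ref{lem:length} lets the reference enter this arc at time $t_g-1$. Moreover, $|y_g-q(t_g)|\ge\sqrt5/2-60\kappa>1$. By Lemma~\ref{lem:dodge}, the interceptor reaches $(y_g,\gamma_g)$ at $t_g$ without contact.

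\emph{Step 3: terminal command.} Let
\[
X+\I Y=(P-p)e^{-\I\gamma},\qquad E=\tau-X,\qquad \psi=\gamma_\T-\gamma,
\]
with $\gamma(t_g)=\gamma_g$. From \eqref{eq:kin} and \eqref{eq:P}, $\dot\psi=\omega_\T-\omega$ and
\[
\dot E=-\omega Y+\kappa\tau\omega_\T\sin\psi,\qquad
\dot Y=-\omega X+\kappa\tau\omega_\T\cos\psi,\qquad
\dot X=-1+\omega Y-\kappa\tau\omega_\T\sin\psi .
\]
Define $x_1=6E/\psi^3$, $x_2=2Y/\psi^2$, $x_3=X/\psi$ and $e_j=x_j-1$. On $[t_g,T_f)$, we apply
\begin{equation}\label{eq:law}
\omega=\frac1{Y+U},\qquad U=1+20e_1-30e_2+12e_3 .
\end{equation}
Let a prime denote $(\psi/\omega)\,d/dt$, and put $\chi=\omega_\T/\omega$. Then $\psi'=-(1-\chi)\psi$ and, with no approximation,
\begin{align*}
e_1'&=3e_1-3e_2+f_1, & f_1&=\chi\left(-3x_1+6\kappa\tau\psi^{-2}\sin\psi\right),\\
e_2'&=2e_2-2e_3+f_2, & f_2&=\chi\left(-2x_2+2\kappa\tau\psi^{-1}\cos\psi\right),\\
e_3'&=e_3-(U-1)+f_3, & f_3&=\chi\left(-x_3-\kappa\tau\sin\psi\right).
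\end{align*}
In the coordinates $w_1=e_1$, $w_2=2e_1-e_2$ and $w_3=5e_1-5e_2+e_3$, this becomes
\begin{equation}\label{eq:w}
\begin{aligned}
w_1'&=-3w_1+3w_2+f_1,\\
w_2'&=-2w_2+2w_3+2f_1-f_2,\\
w_3'&=-w_3+5f_1-5f_2+f_3 .
\end{aligned}
\end{equation}

\emph{Step 4: invariance.} With $\eta=1/300$, consider the region
\[
\mathcal B=\{|w_1|\le3\eta,\ |w_2|\le2\eta,\ |w_3|\le\eta,\ 0<\psi\le1.01\}.
\]
At $t_g$, we have $|\psi-1|\le58\varepsilon$. By \eqref{eq:P}, $|P(t_g)-P(t_*)|\le900\varepsilon^2$, so $X$, $Y$ and $E$ are within $\varepsilon$ of $1$, $1/2$ and $1/6$. Hence $|e_j|\le200\varepsilon$ and $|w_j|\le2200\varepsilon<\eta$. The state therefore starts in the interior of $\mathcal B$.

Note that $e_2=2w_1-w_2$, $e_3=5w_1-5w_2+w_3$ and $U-1=20w_1-30w_2+12w_3$. In $\mathcal B$, these identities give $|e_j|\le26\eta<0.1$ and $|U-1|\le132\eta=0.44$. It follows that
\begin{equation}\label{eq:bounds}
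0<Y<0.57,\qquad 0.56\le\frac1\omega\le2.01,\qquad |\chi|\le5\varepsilon,\qquad 0.9\le\frac\tau\psi=x_3+\frac{\psi^2x_1}{6}\le1.3 .
\end{equation}
In particular, $0<\omega<\Omega$ and $|f_j|\le4|\chi|\le20\varepsilon$. In each line of \eqref{eq:w}, the terms involving the $f_j$ sum to at most $220\varepsilon<\eta$ in modulus. So $|w_j|$ is strictly decreasing whenever it attains its bound. Further, $\psi$ is decreasing, and $\psi\ge\tau/1.3>0$ before $T_f$. Thus the solution exists and remains in $\mathcal B$ on all of $[t_g,T_f)$.

By \eqref{eq:bounds}, $|P-p|\ge X\ge0.9\tau/1.3>\kappa\tau=|P-q|$ on this interval, which gives (P3). As $\tau\to0$, we have $\psi\le\tau/0.9\to0$, and hence $X,Y\to0$. Therefore $p(T_f)=P(T_f)=q(T_f)$, which is (P2). This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

The other two target motions considered in \cite{SK} require only $\bar a_i>0$. A target of constant velocity respects an arbitrarily small bound $\bar a_\T$. For a stationary target, the last proof applies with $\kappa=0$ and any constant $\gamma_\T$.

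\section{Necessary Conditions for a Cooperative Salvo}\label{sec:limits}

\subsection{Lateral Acceleration Requirement}
Define
\[
\Lambda_-(\nu)=\begin{cases}\nu^2,&1<\nu\le1+\sqrt2,\\ 2(1+\sqrt2)\nu-(1+\sqrt2)^2,&\nu>1+\sqrt2 .\end{cases}
\]
\begin{theorem}\label{thm:lower}
Consider the engagement \eqref{eq:kin}. Suppose that, from some initial geometry, a causal law achieves (P1) and (P2) against every maneuver. Then each interceptor's velocity at $T_f$ is parallel or antiparallel to that of the target, and
\[
\bar a_i\ge\Lambda_-(\nu_i)\,\bar a_\T,\qquad i=1,\dots,n .
\]
\end{theorem}
The first conclusion is a terminal constraint that the problem did not ask for, and it is the source of the second. We bound the widths of the set of states from which both the position and the heading can still be matched. This is in the spirit of Pontryagin's alternating integral \cite{Pontryagin}, but the argument is self-contained.
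\begin{proof}
We drop the index $i$. By (P1) and causality, $T_f$ does not change when the maneuver is changed after $T_s$.

\emph{Step 1: the terminal headings.} Take any maneuver and a time $t=T_f-\tau\in(T_s,T_f)$. Replace the maneuver after $t$ by $\omega_\T=\Omega_\T$ or by $\omega_\T=-\Omega_\T$. The two final positions of the target differ by $2\I R_\T(1-\cos\Omega_\T\tau)e^{\I\gamma_\T(t)}$. The interceptor reaches both from the same pose at $t$. In each case, the component of its displacement along $e^{\I\gamma(t)}$ lies in $[v\tau-v\Omega^2\tau^3/6,\,v\tau]$. Hence
\[
2R_\T(1-\cos\Omega_\T\tau)\,\bigl|\sin(\gamma(t)-\gamma_\T(t))\bigr|\le v\Omega^2\tau^3/6 .
\]
Letting $\tau\to0$ gives $\gamma(T_f)-\gamma_\T(T_f)\in\pi\mathbb Z$ for the original maneuver.

\emph{Step 2: an exact linear reduction.} Fix a maneuver, and take $\tau_0\in(0,T_f-T_s)$ with $(\Omega+\Omega_\T)\tau_0<\pi/2$. Let $\mathcal A$ be the set of maneuvers that agree with the fixed one up to $T_f-\tau_0$. Rotate the plane so that $\gamma_\T(T_f-\tau_0)=0$. On $\mathcal A$, the difference $\gamma(T_f)-\gamma_\T(T_f)$ varies by less than $\pi$, so it equals $l\pi$ for a single integer $l$. Put
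\[
k=(-1)^l/\nu,\qquad f(s)=(-1)^l\sin\gamma(T_f-s),\qquad g(s)=\sin\gamma_\T(T_f-s),\qquad 0\le s\le\tau_0 .
\]
Then $f(0)=g(0)$ and $|f'|\le\Omega$, where a prime now denotes $d/ds$. Let $B=\Omega_\T\cos(\Omega_\T\tau_0)$ and $C=\Omega/B$. Since $|\gamma_\T|\le\Omega_\T\tau_0$ on $[T_f-\tau_0,T_f]$, the target can switch at any time in this interval to $g'\equiv\pm B$, by using $\omega_\T=\mp B/\cos\gamma_\T$.

For $0\le\tau\le\tau_0$ and $\beta\in\mathbb R$, define
\begin{equation}\label{eq:L}
L(\tau,\beta)=\int_0^\tau\left[(\beta-s)f'(s)-(\beta-ks)g'(s)\right]ds .
\end{equation}
Integration by parts and $f(0)=g(0)$ give
\[
L(\tau,\beta)=(\beta-\tau)f(\tau)-(\beta-k\tau)g(\tau)+\int_0^\tau(f-kg)\,ds .
\]
By (P2), the last integral equals $(-1)^l\im(q-p)(T_f-\tau)/v$. Thus $L(\tau,\beta)$ is determined by the poses at $T_f-\tau$, and it does not change when the maneuver is changed after that time.

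\emph{Step 3: widths.} Let
\[
W(\tau,\beta)=\frac1{2B}\Bigl(\sup_{\mathcal A}L(\tau,\beta)-\inf_{\mathcal A}L(\tau,\beta)\Bigr)\in[0,\infty).
\]
We claim that, for $0\le\sigma\le\tau\le\tau_0$,
\begin{equation}\label{eq:W}
W(\tau,\beta)\le W(\sigma,\beta)+\int_\sigma^\tau\left[C|\beta-s|-(\beta-ks)\right]ds .
\end{equation}
Indeed, change any maneuver in $\mathcal A$ so that $g'=B$ on $(0,\tau)$. This leaves $L(\tau,\beta)$ unchanged. Splitting \eqref{eq:L} at $\sigma$ for the changed maneuver gives
\[
L(\tau,\beta)\le\sup_{\mathcal A}L(\sigma,\beta)+\int_\sigma^\tau\left[\Omega|\beta-s|-B(\beta-ks)\right]ds .
\]
In the same way, $g'=-B$ shows that $L(\tau,\beta)$ is at least $\inf_{\mathcal A}L(\sigma,\beta)$ minus the same integral. This proves \eqref{eq:W}.

Let $H=\sup_{0<\tau\le\tau_0}W(\tau,\tau)/\tau^2$. Since $W(0,\beta)=0$, taking $\sigma=0$ and $\beta=\tau$ in \eqref{eq:W} gives
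\begin{equation}\label{eq:H}
0\le2H\le C-2+k .
\end{equation}
Fix $c\in[\sqrt2-1,1)$. Taking $\sigma=\beta=c\tau$ in \eqref{eq:W} gives
\begin{equation}\label{eq:Q}
W(\tau,c\tau)\le\left[c^2H+\tfrac12(1-c)Q\right]\tau^2,\qquad Q=C(1-c)-2c+k(1+c).
\end{equation}

\emph{Step 4: comparison of nearby scales.} Let $\epsilon>0$, $\mu=\epsilon/(1-c)$ and $\hat\tau=(1+\epsilon)\tau\le\tau_0$. Then $\hat\tau=(1+\mu)\tau-\mu c\tau$. Since $L$ is affine in $\beta$,
\[
W(\tau,\hat\tau)\le(1+\mu)W(\tau,\tau)+\mu W(\tau,c\tau).
\]
We combine this with \eqref{eq:Q}, and with \eqref{eq:W} on $[\tau,\hat\tau]$ for $\beta=\hat\tau$, to obtain
\[
\frac{W(\hat\tau,\hat\tau)}{\tau^2}\le H+\epsilon\left[\frac{1+c^2}{1-c}H+\frac Q2-1+k\right]+\frac{\epsilon^2}{2}(C-2+k).
\]
The supremum of the left side over $\hat\tau\in(0,\tau_0]$ is $(1+\epsilon)^2H$. Subtracting $H$, dividing by $\epsilon$ and letting $\epsilon\to0$, we find
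\[
0\le2H(c^2+2c-1)+(1-c)(Q-2+2k).
\]
Our choice of $c$ ensures that $c^2+2c-1\ge0$. So \eqref{eq:H} yields
\[
0\le(c^2+2c-1)(C-2+k)+(1-c)(Q-2+2k)=2c^2C-4c+2k .
\]
As $k\le1/\nu$, this gives $C\ge2/c-1/(\nu c^2)$. Letting $\tau_0\to0$, we conclude that
\[
\frac{\bar a}{\bar a_\T}=\nu\frac{\Omega}{\Omega_\T}\ge\frac{2\nu}{c}-\frac1{c^2}.
\]
For $1/c=\min\{\nu,1+\sqrt2\}$, the right side is $\Lambda_-(\nu)$. This completes the proof.
\end{proof}

\subsection{Connectivity and Time of Capture}
\begin{theorem}\label{thm:net}
Consider the engagement \eqref{eq:kin}.
\begin{enumerate}
\item[(i)] If a distributed law achieves (P1) and (P2) from every initial geometry, even only against $a_\T\equiv0$, then the network is temporally connected.
\item[(ii)] If a law achieves (P2) against every maneuver, then some maneuver forces
\[
T_f\ge\max_i\frac{r_i(0)-\pi R_\T}{v_i-v_\T}.
\]
\end{enumerate}
\end{theorem}
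\begin{proof}
(i) Suppose that $i\notin\mathcal S_j^N$, and change only the initial position of the $j$th interceptor. By induction on $k$, the information held by interceptors outside $\mathcal S_j^k$ after the $k$th exchange does not change. Hence $\tgo(T_s)$, and with it $T_f$, does not change. But (P2) requires $T_f\ge r_j(0)/(v_j+v_\T)$, which can be made arbitrarily large.

(ii) Let $i$ attain the maximum. The target turns at full rate, the shorter way, to the direction of $q(0)-p_i(0)$, and then flies straight. By time $t$, it has advanced in this direction by at least $v_\T t-R_\T\int_0^\pi(1-\cos x)\,dx=v_\T t-\pi R_\T$. Thus $v_iT_f\ge r_i(0)+v_\T T_f-\pi R_\T$.
\end{proof}
By (ii), the time \eqref{eq:Tf} exceeds the best worst-case time by at most $\max_i(v_iT_s+\varrho_i+\pi R_\T)/(v_i-v_\T)$, whatever the initial geometry. Together, the three theorems give the following characterization.

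\begin{corollary}\label{cor}
Let $1<\nu_i\le1+\sqrt2$ for all $i$. A distributed law that achieves (P1) and (P2) from every initial geometry and against every maneuver exists if and only if the network is temporally connected and
\[
\bar a_i\ge\nu_i^2\,\bar a_\T,\qquad i=1,\dots,n .
\]
If these inequalities are strict, then (P3) can be achieved as well.
\end{corollary}
\begin{proof}
Necessity follows from Theorems~\ref{thm:lower} and~\ref{thm:net}(i). For sufficiency, each interceptor flies the reference of Section~\ref{sec:track} without dodges. This is an $R_\T$-path, so $|a_i|\le v_i^2/R_\T=\nu_i^2\bar a_\T$. The last assertion is Theorem~\ref{thm:main}.
\end{proof}
In geometric terms, the condition says that no interceptor's minimum turning radius exceeds that of the target.

\section{Comparison with Other Capture Conditions}\label{sec:comparison}
We report no simulations. Table~\ref{tb} evaluates the proved bounds on $\bar a_i/\bar a_\T$. For every $\nu>1$, they satisfy $\nu\le\Lambda_-(\nu)\le\Lambda_+(\nu)\le10^6\nu$.

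\begin{table}[h]
\centering
\caption{Bounds on the required ratio of acceleration limits.}\label{tb}
\begin{tabular}{lcccccc}
\toprule
Speed ratio, $\nu$ & $1.5$ & $2$ & $1+\sqrt2$ & $3$ & $4$ & $\nu\to\infty$\\
\midrule
One pursuer, free time \cite{Cockayne} & $1$ & $1$ & $1$ & $1$ & $1$ & $1$\\
Agreed time, lower bound $\Lambda_-$ & $2.25$ & $4$ & $5.83$ & $8.66$ & $13.49$ & $\Theta(\nu)$\\
Agreed time, upper bound $\Lambda_+$ & $2.25$ & $4$ & $5.83$ & $9$ & $16$ & $\Theta(\nu)$\\
\bottomrule
\end{tabular}
\end{table}

The maneuvering-target example of \cite{SK} has $\nu=2$, so it lies in the sharp range, with threshold $4$. Its ratio of acceleration limits is about $9.8$, and Theorem~\ref{thm:main} applies. The guarantee has a cost in time. Our constants $\varrho_i$ are generous, and \eqref{eq:Tf} is about ten times the capture time simulated there for one particular maneuver. Likewise, the constant $10^6$ makes Section~\ref{sec:slow} a statement about the order of growth only.

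\section{Concluding Remarks}\label{sec:conclusions}
For planar constant-speed vehicles with exact measurements, we showed that predefined-time consensus and exact simultaneous capture of a slower maneuvering target can be guaranteed under \eqref{eq:suff}, from every initial geometry and over every temporally connected network. The threshold ratio of acceleration limits is $\nu^2$ for $\nu\le1+\sqrt2$, and it grows linearly for large $\nu$. Its exact value beyond $1+\sqrt2$ remains open, as does the possibility of (P3) at equality in Corollary~\ref{cor}. The lower bound uses a capture time that is fixed in advance and a target whose acceleration may jump. Less acceleration may suffice if the common time may drift until capture, or if the target's jerk is bounded. Finally, (P3) gives no prescribed clearance, and we have not treated measurement noise, actuator lag or collisions between interceptors.

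\end{document}
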